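# On matrix-independent overrelaxation of the DOS-like iteration method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi [Filomat 38:6 (2024) 2001–2013] introduced a two-step method for absolute value equations, based on diagonal and off-diagonal splitting (DOS), and analyzed it for parameters $0\le w_1\le1$ and $0<w_2\le1$. We ask whether one fixed $w_2>1$ gives global convergence for every equation $Ax-B|x|=b$ in which $\langle A\rangle-|B|$ is a nonsingular M-matrix. For SOR and SSOR this is impossible, even when $B=0$. Let $0\le w_1\le1$, and consider all splittings that place a fraction at most $\theta\in[0,1]$ of each strictly lower entry of $A$ in the triangular factor. We prove that such a $w_2$ exists if and only if $0<w_1<1$ and $\theta<1$, and we determine the admissible size of $w_2-1$ within a factor of 6. The exact range is found for $\theta=0$, for $\theta=1$, and for $w_1=\frac12$ with $\theta\ge\frac12$. For $w_1=\theta=\frac12$ it ends at $1.1428\ldots$, the positive root of $3w^4+8w^3+4w^2-16w-4$.

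*2020 Mathematics Subject Classification.* 65F10; 65H10.

*Keywords.* Absolute value equation, Diagonal and off-diagonal splitting, H-matrix, Overrelaxation, Exact convergence domain.

## 1. Introduction

Splitting iterations are widely used for large linear and weakly nonlinear systems. An important nonlinear case is the absolute value equation (AVE)
$$Ax-|x|=b, \tag{1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|\cdot|$ acts entrywise. Linear complementarity problems can be put in this form [1]. The generalized equation (GAVE)
$$Ax-B|x|=b,\qquad B\in\mathbb R^{n\times n}, \tag{2}$$
goes back to Rohn [2]. Li [3] applied the AOR method to (1), and Edalatpour et al. [4] generalized the Gauss–Seidel method to it. A survey is given in [5].

Dehghan et al. [6] proposed the DOS method for linear systems, and Seifollahzadeh and Ebadi [7] extended it to (1) and (2). Write $A=D+\mathfrak L+\mathfrak U$, where $D=\operatorname{diag}(A)$ is nonsingular and $\mathfrak L$ is strictly lower triangular. The nonlinear DOS-like iteration is
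$$
\begin{aligned}
Dx^{(k+\frac12)}&=[w_1D+(w_1-1)(\mathfrak L+\mathfrak U)]x^{(k)}+(1-w_1)(B|x^{(k)}|+b),\\
(D+w_2\mathfrak L)x^{(k+1)}&=[(1-w_2)D-w_2\mathfrak U]x^{(k+\frac12)}+w_2(B|x^{(k+\frac12)}|+b).
\end{aligned}\tag{3}
$$
Here $\mathfrak U$ need not be triangular. If $L$ is the strictly lower part of $A$, then [7] mentions the *halved splitting* $\mathfrak L=L/2$ as a simple admissible choice, although its experiments use $\mathfrak L=L$. The theorems of [7] require $w_2\le1$, while one experiment uses $w_2=1.24$. This raises the question of whether some overrelaxation is always permissible, and whether halving makes a difference.

Classical results suggest that it is not. Consider the H-matrices with $\rho(|I-D^{-1}A|)=\nu<1$. The sharp bound on the SOR parameter for this class is $2/(1+\nu)$; see Varga [8]. Neumaier and Varga [9] showed that for SSOR the bound is $2/(1+\sqrt{2\nu-1})$ when $\nu>\frac12$. Both bounds tend to 1 as $\nu\to1$.

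We study (3) for $0\le w_1\le1$, assuming that $\langle A\rangle-|B|$ is a nonsingular M-matrix. With $\mathfrak L=L$ the same collapse occurs, and we find the exact bound at each level of diagonal dominance. With the halved splitting and $0<w_1<1$ there is no collapse. For instance, the choice
$$\mathfrak L=L/2,\qquad w_1=\tfrac12,\qquad w_2=\tfrac87$$
converges for every such equation from every initial vector, whereas $w_2=1.143$ does not. To our knowledge this is new even for linear systems.

The proofs do not smooth the absolute value. They measure the whole history of each error component by a maximum of quadratic forms, none of which the absolute value can increase. This borrows three ideas from control theory: dissipation inequalities [10], multipliers for slope-restricted nonlinearities [11], and multiple quadratic Lyapunov functions [12]. That a short step can compensate for a long one is familiar from Richardson iteration and gradient descent [13, 14], and our case $\mathfrak L=0$ is of this elementary kind. The difficulty lies in $\mathfrak L\ne0$, where the half-steps do not commute even for linear systems.

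Section 2 contains the preliminaries. Section 3 gives the convergence theorems. Section 4 constructs the divergent examples needed for their necessity parts, and Section 5 concludes the paper.

## 2. Preliminaries

We write $\|\cdot\|$ for the infinity norm, $\rho(\cdot)$ for the spectral radius, and $\langle A\rangle=|D|-|A-D|$ for the comparison matrix. Put
$$\nu(A,B)=\rho\big(|D|^{-1}(|A-D|+|B|)\big).$$
Then $\nu(A,B)<1$ exactly when $\langle A\rangle-|B|$ is a nonsingular M-matrix [15]. For $B=0$ this says that $A$ is an H-matrix. Throughout, $0\le w_1\le1$ and $w_2>0$, and we abbreviate
$$a=w_1,\qquad \alpha=1-w_1,\qquad \omega=w_2,\qquad t=w_2-1 .$$

**Definition 2.1.** Let $0\le\theta\le1$. We call $A=D+\mathfrak L+\mathfrak U$ a *$\theta$-splitting* if $\mathfrak L=(\theta_{ij}a_{ij})$, where $0\le\theta_{ij}\le\theta$ for $i>j$ and $\theta_{ij}=0$ otherwise.

The 1-splittings are those allowed in [6, 7], where corresponding entries of $\mathfrak L$ and $\mathfrak U$ must have a nonnegative product.

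**Definition 2.2.** The pair $(w_1,w_2)$ is *$\theta$-safe* if (3) converges to the solution of (2) for every $n$, every $A,B,b$ with $\nu(A,B)<1$, every $\theta$-splitting and every $x^{(0)}$.

A $\theta$-safe pair is also $\theta'$-safe for $\theta'\le\theta$.

**Lemma 2.3.** *If $\nu(A,B)<\mu<1$, then (2) has a unique solution $x^\star$, and after a positive diagonal scaling of the unknowns*
$$\sum_{j\ne i}|a_{ij}|+\sum_j|b_{ij}|\le\mu|a_{ii}|,\qquad i=1,\dots,n. \tag{4}$$
*The scaling commutes with (3) and preserves the numbers $\theta_{ij}$.*

*Proof.* Let $G=|D|^{-1}(|A-D|+|B|)$ and $v=(\mu I-G)^{-1}(1,\dots,1)^T$. Then $v>0$ and $Gv\le\mu v$. With $V=\operatorname{diag}(v)$, the substitution $x=V\tilde x$ multiplies $A,B,D,\mathfrak L,\mathfrak U$ on the right by $V$ and gives (4). Under (4), the map $x\mapsto D^{-1}((D-A)x+B|x|+b)$ is a contraction. □

The next lemma turns an unstable linear system into a divergent AVE.

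**Lemma 2.4.** *Let $J$ be real with zero diagonal and $\rho(|J|)\le\mu$, where $0<\mu\le1$. Fix the numbers $\theta_{ij}$, and let $M(J)$ be the iteration matrix of (3) for $A=I-J$, $B=0$. If $\rho(M(J))>1$, then there is an AVE (1) with $\nu(A,I)<\mu$ for which (3), with the same $\theta_{ij}$, has an unbounded sequence of iterates.*

*Proof.* Choose $c<1$ so close to 1 that $M=M(cJ)$ has $\rho(M)>1$. Take $A=\Lambda(I-cJ)$ and $b=0$, with $\Lambda$ large. Then $\nu(A,I)=c\rho(|J|)+1/\Lambda<\mu$. One iteration has the form $x\mapsto Mx+R(x)$, where $\|R(x)\|\le C\|x\|/\Lambda$ and $C$ does not depend on $\Lambda\ge1$.

Choose $1<r_1<r_2<\rho(M)$ so that no eigenvalue has modulus in $[r_1,r_2]$. Split $\mathbb R^n=X_1\oplus X_2$ into the corresponding invariant subspaces. Give them norms with $\|Mx\|_*\le r_1\|x\|_*$ on $X_1$ and $\|Mx\|_*\ge r_2\|x\|_*$ on $X_2$, and put $\|x_1+x_2\|_*=\max\{\|x_1\|_*,\|x_2\|_*\}$.

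For large $\Lambda$ we have $\|R(x)\|_*\le\frac12(r_2-r_1)\|x\|_*$. The cone $\|x_1\|_*\le\|x_2\|_*$ is then invariant, and on it each iteration multiplies the norm by at least $\frac12(r_1+r_2)>1$. □

## 3. Overrelaxation of the nonlinear DOS-like iterative method

Put $e^k=x^{(k)}-x^\star$, $f^k=x^{(k+\frac12)}-x^\star$ and $\chi_j(s)=|x_j^\star+s|-|x_j^\star|$. Each $\chi_j$ is 1-Lipschitz and vanishes at 0. By (3),
$$f^k=ae^k+\alpha g^k,\qquad e^{k+1}=-tf^k+\omega h^k, \tag{5}$$
where
$$(g_i^k,h_i^k)=-\sum_{j\ne i}\frac{a_{ij}}{a_{ii}}\Big(e_j^k,\ (1-\theta_{ij})f_j^k+\theta_{ij}e_j^{k+1}\Big)+\sum_j\frac{b_{ij}}{a_{ii}}\big(\chi_j(e_j^k),\chi_j(f_j^k)\big). \tag{6}$$

We begin with the class of all splittings allowed in [7].

**Theorem 3.1.** *Let $0\le w_1\le1$, $w_2>0$ and $0<\mu\le1$. The iteration (3) converges to $x^\star$ for every GAVE with $\nu(A,B)<\mu$, every 1-splitting and every initial vector if and only if*
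$$w_2\le1+\frac{1-\mu}{2\mu+w_1(1-\mu)}. \tag{7}$$
*In particular, $(w_1,w_2)$ is 1-safe if and only if $w_2\le1$.*

*Proof.* Assume (4) with a constant $\mu'<\mu$. Then (6) gives
$$\|g^k\|\le\mu'\|e^k\|,\qquad \|h^k\|\le\mu'\max\{\|f^k\|,\|e^{k+1}\|\}.$$
If $\omega\le1$, it follows that $\|f^k\|\le\|e^k\|$ and $\|e^{k+1}\|\le(1-\omega+\omega\mu')\|e^k\|$.

Let $t>0$. Condition (7) reads $at+\mu(\omega+t\alpha)\le1$, so $q=at+\mu'(\omega+t\alpha)<1$. By (5),
$$e^{k+1}=-at\,e^k-t\alpha g^k+\omega h^k,\qquad f^{k+1}=-at\,f^k+a\omega h^k+\alpha g^{k+1}. \tag{8}$$
Put $Z_k=\max\{\|e^k\|,\|f^k\|\}$. The first identity gives $\|e^{k+1}\|\le q\max\{Z_k,\|e^{k+1}\|\}$, hence $\|e^{k+1}\|\le qZ_k$. Since $a\omega+\alpha\le\omega$, the second gives $\|f^{k+1}\|\le qZ_k$. Thus $Z_k\to0$.

Necessity is shown in Example 4.1, with $B=I$ and $\mathfrak L=L$. □

For $w_1=1$, (7) is the SOR bound $2/(1+\mu)$. For $w_1=0$ it is $(1+\mu)/(2\mu)$, which exceeds 2 when $\mu<\frac13$.

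To treat $\theta<1$, assume $0<a<1$ and $t>0$. Identify a triple $E=(\eta,\zeta,\beta)$ of nonnegative numbers with the quadratic form
$$E(x,y)=\eta x^2+\zeta y^2+\beta(y-x)^2 .$$
Every such form satisfies
$$E(\chi_j(x),\chi_j(y))\le E(x,y). \tag{9}$$
Let $\vartheta\in[0,1]$, $\gamma=\vartheta\omega$ and $N=\eta+\zeta$. We call a nonnegative triple $E'=(\eta',\zeta',\beta')$ a *$\vartheta$-successor* of $E$ if
$$\eta'=\frac{\alpha\,[(\omega-\gamma)\zeta-tN]}{1+at},\qquad \zeta'=N-\eta', \tag{10}$$
and the following form is nonnegative for all real $r,s$:
$$Q=a\eta'r^2+[\zeta\gamma(\omega-\gamma)-t\zeta']s^2+\beta'(s-ar)^2-\beta(\alpha r+\gamma s)^2. \tag{11}$$

The next theorem reduces convergence in all dimensions to finitely many inequalities in two variables.

**Theorem 3.2.** *Let $0<w_1<1<w_2$. Let $\mathcal F$ be a finite set of nonnegative triples, at least one of which has $\eta>0$. Suppose that each member of $\mathcal F$ has a 0-successor and a $\theta$-successor in the convex hull of $\mathcal F$. Then $(w_1,w_2)$ is $\theta$-safe. Moreover, under (4) with $\mu<1$, every $\theta$-splitting gives*
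$$\|e^k\|^2\le\frac{q^k}{1-q}\,\|e^0\|^2,\qquad q=1-\tfrac12(1-w_1)(1-\mu^2). \tag{12}$$

*Proof.* For real $x,g,h$, put
$$y=ax+\alpha g,\quad z=-ty+\omega h,\quad y_\vartheta=(1-\vartheta)y+\vartheta z,\quad r=g-x,\quad s=h-y.$$
Then $h-g=s-ar$ and $y_\vartheta-x=\alpha r+\gamma s$. Also
$$g^2=\frac{y^2-ax^2}{\alpha}+ar^2,\qquad h^2=\frac{z^2+ty^2}{\omega}-ts^2,\qquad y_\vartheta^2=(1-\vartheta)y^2+\vartheta z^2-\gamma(\omega-\gamma)s^2 .$$
Substitute these into $E'(g,h)-E(x,y_\vartheta)$, where $E'$ is a $\vartheta$-successor of $E$. By (10), the coefficient of $y^2$ vanishes and the coefficients of $x^2$ and $z^2$ are opposite. The remaining terms form $Q$. Hence
$$E(x,y_\vartheta)\le E'(g,h)+c\,(x^2-z^2),\qquad c=\eta+a\eta'/\alpha. \tag{13}$$
If $E,E'$ lie in the convex hull of $\mathcal F$ and $\bar\eta$ is the largest first entry in $\mathcal F$, then $0\le c\le\bar\eta/\alpha$.

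Assume (4) and fix $K$. On sequences of pairs define the seminorm
$$[\![(u^k,v^k)]\!]=\max_{E\in\mathcal F}\Big(\sum_{k=0}^Kq^{-k}E(u^k,v^k)\Big)^{1/2}.$$
Replacing $\mathcal F$ by its convex hull does not change it. Let
$$S=\max_i\ \max_{0\le\vartheta\le\theta}\ [\![(e_i^k,\ (1-\vartheta)f_i^k+\vartheta e_i^{k+1})]\!].$$
By convexity, the maximum is attained at $\vartheta=0$ or $\vartheta=\theta$. By (4), (6), (9) and the triangle inequality, $[\![(g_i^k,h_i^k)]\!]\le\mu S$ for every $i$. Furthermore,
$$\bar\eta\sum_{k=0}^Kq^{-k}(e_i^k)^2\le S^2, \tag{14}$$
so summation by parts gives
$$\sum_{k=0}^Kq^{-k}\big[(e_i^k)^2-(e_i^{k+1})^2\big]\le\|e^0\|^2+(1-q)S^2/\bar\eta .$$

Choose $i$, $\vartheta\in\{0,\theta\}$ and $E\in\mathcal F$ attaining $S$. Apply (13) to $(x,g,h)=(e_i^k,g_i^k,h_i^k)$, multiply by $q^{-k}$ and sum over $k$. This yields
$$S^2\le\mu^2S^2+\frac{\bar\eta}{\alpha}\|e^0\|^2+\frac{1-q}{\alpha}S^2 .$$
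By the choice of $q$, we get $S^2\le\bar\eta\|e^0\|^2/(1-q)$. The term $k=K$ of (14) now proves (12), and Lemma 2.3 completes the proof. □

For $\mathfrak L=0$, one form is enough.

**Theorem 3.3.** *A pair with $0\le w_1\le1$ and $w_2>0$ is 0-safe if and only if*
$$w_2(w_2-1)\le w_1(1-w_1).$$
*Consequently, no such pair with $w_2>(1+\sqrt2)/2$ is $\theta$-safe for any $\theta$.*

*Proof.* By Theorem 3.1 we may take $t>0$. If $t\omega\le a\alpha$, then $0<a<1$. For $E=E'=(\alpha,\omega,a)$ and $\gamma=0$, condition (10) holds and
$$Q=(a\alpha-t\omega)s^2+a^2(s-r)^2\ge0 .$$
So Theorem 3.2 applies. Necessity is shown in Example 4.2. □

Two forms answer the question of the introduction for all $w_1\in[0,1]$ and all $\theta$.

**Theorem 3.4.** *Let $w_1,\theta\in[0,1]$ and*
$$m=w_1\min\{1-w_1,\ 1-\theta,\ \tfrac12\}.$$
*The pair $(w_1,w_2)$ is $\theta$-safe if $0<w_2\le1+m/3$, and it is not $\theta$-safe if $w_2>1+2m$. In particular, some $w_2>1$ makes it $\theta$-safe if and only if $0<w_1<1$ and $\theta<1$.*

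*Proof.* Theorem 3.1 covers $t\le0$. Let $0<t\le m/3$ and write $t=a\tau$. Then $3\tau\le\alpha$, and we may enlarge $\theta$ to $1-3\tau\ge\frac12$. Let $\mathcal F$ consist of the endpoints of the segment
$$E_\zeta=(1-\zeta,\ \zeta,\ 2t\zeta),\qquad a\le\zeta\le1 .$$
On this segment $t\le\tau\zeta$. For $\vartheta\in\{0,\theta\}$, formula (10) and the inequality $1+at\le\omega$ give
$$0\le\alpha(1-\vartheta-\tau)\zeta\le\eta'\le\alpha .$$
Thus $\zeta'\in[a,1]$ and $t\zeta'\le\tau\zeta$. We show that $E_{\zeta'}$ is a $\vartheta$-successor of $E_\zeta$.

For $\vartheta=0$, the inequality $2(s-ar)^2-s^2\ge-2a^2r^2$ gives
$$Q\ge a\zeta\,[\alpha-\tau(\alpha+2\alpha^2+2a)]\,r^2\ge a\zeta(\alpha-3\tau)r^2\ge0 .$$
For $\vartheta=\theta$, put $v=\omega s$ and discard the term containing $\beta'$. Since $(\alpha r+\theta v)^2\le\alpha r^2+\theta^2v^2/a$,
$$Q/\zeta\ge2a\alpha\tau r^2+(3\theta-1)\tau v^2-2\tau(a\alpha r^2+\theta^2v^2)=\tau(2\theta-1)(1-\theta)v^2\ge0 .$$
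Theorem 3.2 proves the first assertion.

Conversely, let the pair be $\theta$-safe with $t>0$. Theorem 3.3 gives $t\le a\alpha\le a$. Example 4.3(a) then gives $t\le2a(1-\theta)$. Hence $t\le2m$. □

With three forms we obtain the exact range for $w_1=\frac12$ and $\theta\ge\frac12$. Define
$$P(\omega,\theta)=(1-\theta\omega^2)(1+3\theta\omega^2)-4\omega(\omega-1)(1+\theta\omega). \tag{15}$$
For $\omega\ge1$ and $\frac12\le\theta\le1$, this function is strictly decreasing in each variable. Since $P(1,\theta)\ge0$, it has a unique zero $\omega_\theta\ge1$.

**Theorem 3.5.** *Let $\frac12\le\theta\le1$ and $w_2>0$. The pair $(\frac12,w_2)$ is $\theta$-safe if and only if $w_2\le\omega_\theta$. If $w_2>\omega_\theta$, divergence occurs for an AVE (1) with $\nu(A,I)<1$ and the particular splitting $\mathfrak L=\theta L$.*

*Proof.* The divergence statement is Example 4.3(b), and Theorem 3.1 covers $\omega\le1$. So let $1<\omega\le\omega_\theta$. Since $P(1.143,\frac12)<0$, we have $0<t<0.143$. Since $P(\omega,1)<0$, we may enlarge $\theta$ until $P(\omega,\theta)=0$. Put
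$$\gamma=\theta\omega,\quad \phi=\theta\omega^2,\quad \varepsilon=1-\phi,\quad \delta=\varepsilon-2t,\quad N=1+\phi+2\omega=4-\delta .$$
The equation $P=0$ takes either of the forms
$$R:=\varepsilon(1+3\phi)=4t(\omega+\phi),\qquad 4\delta-8t^2-8t\delta-3\delta^2=0. \tag{16}$$
The last polynomial increases with $\delta$ as long as $\phi>\frac13$. It is negative at $\delta=2t^2$, and at $\delta=3t^2$ it equals $t^2(4-24t-27t^2)>0$. Therefore
$$2t^2<\delta<3t^2,\qquad 0.65<\phi<1,\qquad 1-3t\le\gamma\le1-2.8t. \tag{17}$$

Let $W=1+\phi+2\gamma$. We take $\mathcal F=\{E_1,E_2,E_3\}$, with $E_i=(\eta_i,\zeta_i,\beta_i)$ given by
$$E_1=(\varepsilon,\ 2\omega+2\phi,\ \varepsilon),\qquad E_2=(1+\phi,\ 2\omega,\ R/W),$$
$$\eta_3=\frac{2+2t^2+t\delta}{2+t},\qquad \zeta_3=\frac{2\omega(3-t-\delta)}{2+t},\qquad \beta_3=t\zeta_3+8.4t^2 .$$
Each has $\eta_i+\zeta_i=N$.

Set $r=2u$. For $\vartheta=\theta$, formulas (10) and (11) become
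$$\eta'=\frac{(\omega-\gamma)\zeta-tN}{2+t},\qquad Q=2\eta'u^2+\sigma s^2+\beta'(s-u)^2-\beta(u+\gamma s)^2, \tag{18}$$
where $\sigma=\zeta\gamma(\omega-\gamma)-t\zeta'$. For $\vartheta=0$, replace $\gamma$ by 0. Written in the variables $u$ and $s-u$, the form $Q$ is then nonnegative provided that
$$\beta'>t\zeta',\qquad(\beta'-t\zeta')(2\eta'-\beta-t\zeta')\ge t^2\zeta'^2. \tag{19}$$
Substitution shows that (18) sends $\eta_1$ to $\eta_2$ and $\eta_2$ to $\eta_3$ when $\vartheta=0$. It sends $\eta_2$ to $\eta_1$ when $\vartheta=\theta$.

*Step 1: $E_2$ is a 0-successor of $E_1$.* We have $2\eta_2-\beta_1=1+3\phi$ and
$$\frac1{1+3\phi}+\frac1{\beta_2}=\frac{\varepsilon+W}{R}=\frac{2(1+\gamma)}{4t\omega(1+\gamma)}=\frac1{t\zeta_2}.$$
This is (19) with equality. Since $t\zeta_2\le0.327$ and $2.62\le1+3\phi-t\zeta_2\le4$, that equality also gives
$$t\zeta_2+t^2\le\beta_2\le0.37. \tag{20}$$

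*Step 2: $E_1$ is a $\theta$-successor of $E_2$.* Here $2\sigma=4\phi(\omega-\gamma)-R$. At $(u,s)=(1+\phi,2)$ we have $s-u=\varepsilon$ and $u+\gamma s=W$. Using $\gamma R=4\phi(t+\phi-\gamma)$, we find at this point
$$\tfrac12\partial_uQ=2\varepsilon(1+\phi)-\varepsilon^2-R=0,$$
$$\tfrac12\partial_sQ=2\sigma+\varepsilon^2-\gamma R=4\phi\varepsilon+\varepsilon^2-R=0 .$$
Hence $Q$ is a multiple of $(2u-(1+\phi)s)^2$. The multiple is positive because the coefficient of $us$ in (18) is negative.

*Step 3: $E_3$ is a 0-successor of $E_2$.* From the definition of $\eta_3$ and (17),
$$0.948\le1-\tfrac t2+t^2\le\eta_3\le1,\qquad \zeta_3=N-\eta_3\le3+\tfrac t2-3t^2\le3.021 .$$
Thus $t\zeta_3\le0.433$, and (19) follows from
$$8.4\,(1.896-0.37-0.433)>9.18>3.021^2 .$$
We also record that
$$\beta_3\le t(3+8.9t-3t^2)\le0.61. \tag{21}$$

*Step 4: $E_3$ has a 0-successor in the convex hull.* Let $p=\omega/(2+t)\in[0.5,0.534]$ and $E_4=pE_2+(1-p)E_3$. For $\vartheta=0$, the map $\eta\mapsto\eta'$ has slope $-p$ and sends $\eta_2$ to $\eta_3$. It therefore sends $\eta_3$ to $\eta_4$. The bounds above give
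$$\eta_4\ge1.299,\qquad \zeta_4\le2.654,\qquad t\zeta_4\le0.38,$$
and (20) gives
$$\beta_4-t\zeta_4\ge[p+8.4(1-p)]t^2\ge4.44t^2 .$$
Now (19) follows from
$$4.44\,(2.598-0.61-0.38)>7.13>2.654^2 .$$

*Step 5: $E_1$ and $E_3$ have $\theta$-successors in the convex hull.* Let $E$ be either of them. We have $\zeta_2\le\zeta_3\le\zeta\le\zeta_1$, so $(\omega-\gamma)\zeta$ lies between $(\omega-\gamma)\zeta_2$ and $\omega\zeta_1$. Hence the number $\eta'$ in (18) lies in $[\eta_1,\eta_2]$. Choose $E'$ with this first entry on the segment from $E_1$ to $E_2$. By the Cauchy–Schwarz inequality, it is enough to prove
$$\sigma>0,\qquad \beta\Big(\frac1{2\eta'}+\frac{\gamma^2}{\sigma}\Big)\le1. \tag{22}$$

We have $\omega(\omega-\gamma)=4t+t^2+\delta$. By (16) and (17),
$$(3-t-\delta)(4t+t^2+\delta)=12t+5t^2-t^3+t(1-t)\delta+\tfrac54\delta^2\ge12t+5t^2 .$$
Consequently
$$(\omega-\gamma)\zeta\ge(\omega-\gamma)\zeta_3\ge\frac{24+10t}{2+t}\,t\ge11.85t .$$
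Thus $\eta'\ge7.85t/2.143$. This gives $t/(2\eta')\le0.1365$ and $\eta'\ge3.66t\ge1.22(1-\gamma)$. Since $\gamma\ge0.571$,
$$\sigma/t\ge11.85\gamma-4+\eta'\ge10.63\gamma-2.78>0 .$$

The function $\psi(x)=x^2/(10.63x-2.78)$ is increasing and convex on $[0.571,1]$. Therefore
$$\psi(\gamma)\le\psi(1-2.8t)\le0.1275-0.19t .$$
By convexity, the last inequality needs checking only at $t=0$ and $t=0.143$, where its left side is below $0.1274$ and $0.1001$, respectively.

Both $\beta_1$ and $\beta_3$ satisfy the bound (21). So the product in (22) is at most
$$(3+8.9t-3t^2)(0.264-0.19t).$$
This polynomial increases on $[0,0.143]$ and is below $0.998$ at the right endpoint. This proves (22).

All six successors exist, and Theorem 3.2 completes the proof. □

**Corollary 3.6.** *Let $\mathfrak L=L/2$, $w_1=\frac12$ and $w_2>0$. The iteration (3) converges to $x^\star$ from every initial vector for every GAVE with $\nu(A,B)<1$ if and only if*
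$$3w_2^4+8w_2^3+4w_2^2-16w_2-4\le0,$$
*that is, $w_2\le1.1428\ldots$. The same condition is necessary and sufficient for the subclass $B=I$, and for the linear DOS method on all H-matrices. The value $w_2=\frac87$ satisfies it.*

*Proof.* The quartic equals $-4P(w_2,\frac12)$ and has exactly one positive root. Its value at $\frac87$ is $-4/2401$. Apply Theorem 3.5, noting that Example 4.3(b) also supplies a divergent linear system. □

## 4. Extremal examples

In each example $t>0$, and we construct a real matrix $J$ with $\rho(M(J))>1$. Lemma 2.4 then gives a divergent AVE in the required class. For $c<1$ near 1, the H-matrix $I-cJ$ gives a divergent linear system. We write $C_n$ for the cyclic permutation matrix of order $n$.

**Example 4.1.** Suppose that (7) fails, so that $at+\mu(\omega+t\alpha)>1$. Put
$$F(\lambda)=\frac{\omega\lambda-t\alpha}{\lambda+at},\qquad G(\lambda)=a\omega-t\alpha+\frac{\alpha\omega}{F(\lambda)} .$$
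We have $\mu F>1$ on an interval immediately to the left of $-\max\{1,at\}$. The function $G$ has at most one zero there. Fix $\lambda<-1$ with $\mu F(\lambda)>1$ and $G(\lambda)\ne0$.

Let $J_{i,i-1}=\mu$ for $2\le i\le n$, let $J_{1n}=\kappa$, and let all other entries vanish. Take $\mathfrak L=L$. For $x_i=(\mu F(\lambda))^{i-1}$, the first identity in (8) shows that $M(J)x=\lambda x$ holds provided that
$$\lambda+at=\kappa\,G(\lambda)\,(\mu F(\lambda))^{n-1}.$$
Indeed, rows $2,\dots,n$ say that $x_i=\mu F(\lambda)x_{i-1}$, and the displayed equation is row 1. For large $n$ its solution satisfies $|\kappa|\le\mu$. Then $\rho(|J|)\le\mu$ and $\rho(M(J))>1$.

**Example 4.2.** Suppose that $t\omega>a\alpha$. Take $J=C_n$ and $\mathfrak L=0$. With $z=e^{2\pi \mathrm i/n}$, the number $\lambda=(a+\alpha z)(\omega z-t)$ is an eigenvalue of $M(J)$. It satisfies
$$|\lambda|^2=\Big(1-4a\alpha\sin^2\frac\pi n\Big)\Big(1+4t\omega\sin^2\frac\pi n\Big),$$
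which exceeds 1 for large $n$.

**Example 4.3.** Take $\mathfrak L=\theta L$, $\phi=\theta\omega^2$ and
$$J=\begin{pmatrix}0&C\\ I&0\end{pmatrix}.$$
For each eigenvalue $w$ of $C$, the matrix $M(J)$ acts on a two-dimensional complex invariant subspace as
$$\begin{pmatrix}-t&\omega w\\ \omega-\phi&\phi w-t\end{pmatrix}\begin{pmatrix}a&\alpha w\\ \alpha&a\end{pmatrix}.$$
The characteristic polynomial of this product is
$$\Psi(\lambda,w)=\lambda^2-\big[(2\alpha\omega+(a-\alpha)\phi)w-2at\big]\lambda+(a^2-\alpha^2w)\big(t^2-(\omega^2-\phi)w\big).$$

(a) Suppose that $2a(1-\theta)<t\le a$, and take $C=(-1)$. Then
$$\Psi(-1,-1)=(a-t)^2+(a\omega-\alpha t)^2-2a^2\phi\le a\omega^2\,[2a(1-\theta)-t]<0 .$$
Hence $M(J)$ has a real eigenvalue below $-1$.

(b) Suppose that $a=\alpha=\frac12$ and $P(\omega,\theta)<0$. For $w=1+z$,
$$\Psi=\lambda^2-(1+\omega z)\lambda+\tfrac14(2\omega-1-\phi)z+\tfrac14(\omega^2-\phi)z^2 .$$
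The simple root $\lambda=1$ at $z=0$ continues as $\lambda=1+\lambda_1z+\lambda_2z^2+O(z^3)$, where
$$\lambda_1=\tfrac14(1+2\omega+\phi),\qquad \lambda_2=\lambda_1(\omega-\lambda_1)-\tfrac14(\omega^2-\phi).$$
For $w=e^{\mathrm i\xi}$ this gives
$$|\lambda|^2=1-(\lambda_1+2\lambda_2-\lambda_1^2)\xi^2+O(\xi^3)=1-\tfrac1{16}P(\omega,\theta)\,\xi^2+O(\xi^3).$$
Taking $C=C_n$ and $\xi=2\pi/n$ with $n$ large, we obtain $\rho(M(J))>1$. The matrix $A$ supplied by Lemma 2.4 is then an M-matrix in red–black order.

Table 1 lists the thresholds given by Theorems 3.3 and 3.5.

**Table 1:** The largest $\theta$-safe $w_2$ for $w_1=\frac12$, rounded down.

| $\theta$ | 0 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| $w_2$ | 1.207 | 1.142 | 1.112 | 1.082 | 1.053 | 1.025 | 1 |

## 5. Conclusion

For $0\le w_1\le1$, the DOS-like iteration admits one overrelaxation parameter for all $\theta$-splittings of all equations with $\nu(A,B)<1$ exactly when $0<w_1<1$ and $\theta<1$. The halved splitting therefore has a robustness that the standard splitting lacks. The exact range of $w_2$ was found for $\theta=0$, for $\theta=1$, and for $w_1=\frac12$ with $\theta\ge\frac12$. In the remaining cases the admissible excess $w_2-1$ is determined only within a factor of 6. These results concern guaranteed convergence and do not identify the fastest parameters for a given equation.
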